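# The Lipschitz modulus is sharp for a spectral projection method with inertial secant pairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method iSDFM of Aji et al. solves monotone equations with a Barzilai–Borwein parameter computed from two inertial points. It converges when the mapping is Lipschitz continuous. We show that no weaker modulus of continuity is enough. Suppose that the inertial parameters are prescribed, eventually positive and have upper limit below one. Suppose also that they decay subexponentially, if at all, or that the projection step is over-relaxed. The published parameters satisfy these conditions. For every modulus $\omega$ with $\omega(h)/h\to\infty$ as $h\downarrow0$, we construct a solvable, strictly monotone equation with modulus $Lh+\omega(h)$ on which the method, in exact arithmetic, converges to a non-solution from almost every start. In contrast, continuity alone suffices for solvable monotone problems that are unconstrained or strictly monotone, provided that the inertial parameter vanishes infinitely often. Among prescribed sequences with upper limit below one, this condition is also necessary.

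**Keywords:** monotone equations; spectral projection method; inertial step; modulus of continuity; counterexample

**Mathematics Subject Classification:** 65H10, 90C30, 90C56

## 1. Introduction

Spectral methods are a common choice for large systems of the form

$$\Gamma(m)=0,\qquad m\in C, \tag{1.1}$$

where $C\subset\mathbb R^n$ is nonempty, closed and convex, and $\Gamma:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. They search along $-\gamma_k\Gamma(m_k)$. The scalar $\gamma_k$ is computed from a secant pair $(u,v)$, where $u$ is a difference of two points and $v$ is the corresponding difference of values. The long and short parameters of Barzilai and Borwein (BB) [1] are $\|u\|^2/\langle u,v\rangle$ and $\langle u,v\rangle/\|v\|^2$.

Zhang and Zhou [2] combined a spectral direction with the hyperplane projection of Solodov and Svaiter [3], and Yu et al. [4] added the constraint. Convex combinations of the two BB parameters were studied in [5] for minimization and in [6] for (1.1). Awwal et al. [7] formed the secant pair at the inertial points

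$$i_{k+1}=m_{k+1}+\alpha_k(m_{k+1}-m_k).$$

Aji et al. [8] joined the last two ideas in the method iSDFM. Their Theorem 2.7 states that $\liminf_k\|\Gamma(m_k)\|=0$ when (1.1) is solvable and $\Gamma$ is monotone and Lipschitz continuous.

One might expect the Lipschitz assumption to be removable. Global convergence in [3] needs only continuity. The assumption has also been removed for a family of inertial projection methods by Jian et al. [9], and for spectral conjugate gradient projection methods by Hamiss et al. [10]. The closest negative results that we know in the literature concern the BB iteration without a line search. Burdakov, Dai and Huang [11] found a cycle on a strongly convex function of one variable. Li, Jiang and Hong [12] and Yang and Yuan [13] established limits on its rate for quadratics. None of these covers a method safeguarded by hyperplane projections, which cannot cycle.

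This work shows that the expectation is false for iSDFM, and that inertia is the cause. The two terms in

$$i_{k+1}-i_k=(1+\alpha_k)(m_{k+1}-m_k)-\alpha_{k-1}(m_k-m_{k-1}) \tag{1.2}$$

can almost cancel. The secant then measures $\Gamma$ on a segment far shorter than the step, so an arbitrarily mild singularity can make the step lengths summable. Our contributions are the following.

- For every modulus weaker than the Lipschitz one, we construct a strictly monotone gradient mapping on which iSDFM converges to a non-solution from almost every start (Theorem 3.4). The dimension, the set $C$ and the line search parameters are arbitrary. The inertial sequence must satisfy the conditions given in the abstract.
- Under the same conditions, a strongly monotone mapping produces failure with probability arbitrarily close to one. For constant positive inertia it produces failure with probability one.
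- For solvable monotone problems that are unconstrained or strictly monotone, we prove convergence under continuity alone if $\alpha_k=0$ infinitely often. The same holds almost surely if the $\alpha_k$ are drawn independently from one nondegenerate law (Theorem 2.5).
- Among prescribed sequences with $\limsup\alpha_k<1$, vanishing infinitely often is exactly the condition under which the Lipschitz modulus can be weakened (Theorem 4.1).

Prescribing the iterates and then interpolating a function is a standard way to build counterexamples; see [11, 14]. The new ingredients here are the use of the cancellation in (1.2) and a merging argument that extends failure from one run to almost all runs.

Section 2 contains the algorithm and the convergence results, and Section 3 contains the counterexamples. Section 4 applies both to the choice of $\alpha_k$, and Section 5 concludes.

## 2. Algorithm and convergence analysis

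We first fix the meaning of "weaker than Lipschitz".

**Definition 2.1.** A *weak modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(h)\to0$ and $\omega(h)/h\to\infty$ as $h\downarrow0$. A mapping $\Gamma$ is *$\omega$-continuous* if, for some $L>0$,

$$\|\Gamma(m)-\Gamma(\overline m)\|\le L\|m-\overline m\|+\omega(\|m-\overline m\|)\qquad\text{for all } m\ne\overline m. \tag{2.1}$$

For example, if $\omega(h)=h\log(1/h)$ near zero, then (2.1) implies Hölder continuity of every order below one on bounded sets.

Below, $P_C$ denotes the Euclidean projection onto $C$.

**Algorithm 1** (iSDFM [8]).

**Input:** A start $(m_{-1},m_0)\in C\times C$ and parameters $\eta\in(0,2)$, $\kappa,r>0$, $c\ge1$, $\sigma,\mu,\varsigma\in(0,1)$, $\alpha_k\in[0,1]$.

**Step 0:** Put $k=0$, $\gamma_0=1$ and $i_0=m_0+\alpha_0(m_0-m_{-1})$.

**Step 1:** Stop if $\Gamma(m_k)=0$.

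**Step 2:** Put $p_k=m_k-\Lambda_k\gamma_k\Gamma(m_k)$, where $\Lambda_k$ is the largest of $\kappa,\kappa\varsigma,\kappa\varsigma^2,\dots$ for which

$$\langle\Gamma(p_k),m_k-p_k\rangle\ge\sigma\|m_k-p_k\|^2\min\{1,\|\Gamma(p_k)\|^{1/c}\}. \tag{2.2}$$

**Step 3:** Stop if $\Gamma(p_k)=0$. Otherwise put

$$m_{k+1}=P_C[m_k-\tau_k\Gamma(p_k)],\qquad \tau_k=\eta\frac{\langle\Gamma(p_k),m_k-p_k\rangle}{\|\Gamma(p_k)\|^2}. \tag{2.3}$$

**Step 4:** Put $i_{k+1}=m_{k+1}+\alpha_k(m_{k+1}-m_k)$ and increase $k$ by one. With $u_k=i_k-i_{k-1}$ and $v_k=\Gamma(i_k)-\Gamma(i_{k-1})+ru_k$, put

$$\gamma_k=(1-\theta_k)\frac{\|u_k\|^2}{\langle u_k,v_k\rangle}+\theta_k\frac{\langle u_k,v_k\rangle}{\|v_k\|^2},\qquad
\theta_k=1-\frac{\mu\langle\Gamma(m_k),u_k\rangle^2}{\max\{\|\Gamma(m_{k-1})\|,\|\Gamma(m_k)\|\}^2\|u_k\|^2}, \tag{2.4}$$

and return to Step 1.

**Remark 2.2.** The printed formulas in [8] express $\gamma_k$ through $i_{k+1}-i_k$, which is not yet available at iteration $k$. We read them as referring to the latest available pair. The case $i_k=i_{k-1}$ is not specified there; in that case we form $u_k,v_k$ from $m_k,m_{k-1}$. We take the stopping tolerance to be zero. We also allow $\alpha_k\in\{0,1\}$, and condition (2.2) is the line search of [8] multiplied by $\Lambda_k$.

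The following assumptions are used in this section.

- $(A_1)$ $\Gamma$ is continuous and monotone.
- $(A_2)$ Problem (1.1) has a solution $z$.
- $(A_3)$ If $x\in C$ and $\langle\Gamma(x),y-x\rangle\ge0$ for all $y\in C$, then $\Gamma(x)=0$.

Given $(A_1)$ and $(A_2)$, assumption $(A_3)$ holds when $\Gamma$ is strictly monotone: take $y=z$. It also holds when $z$ is interior to $C$, in particular when $C=\mathbb R^n$: take $y=z-\delta\Gamma(x)$ with $\delta>0$ small.

We say that a run *stalls* if it is infinite and $\inf_k\|\Gamma(m_k)\|>0$. Put $\overline\gamma=\max\{1,1/r\}$. The first lemma follows the usual analysis of projection methods [3, 8].

**Lemma 2.3.** *Let $(A_1)$ and $(A_2)$ hold. Then:*

(i) *The algorithm is well defined, $0<\gamma_k\le\overline\gamma$, $m_{k+1}\neq m_k$, and the points $m_k,p_k,i_k$ are bounded.*

(ii) *A run that does not stall either stops at a zero of $\Gamma$ or converges to a solution of (1.1).*

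(iii) *In a stalling run, $m_{k+1}-m_k\to0$, $p_k-m_k\to0$, $\gamma_k\to0$ and $\tau_k/\gamma_k\to\eta\kappa$.*

*Proof.* (i) Monotonicity gives $\langle u_k,v_k\rangle\ge r\|u_k\|^2$. Hence both BB quotients in (2.4) lie in $(0,1/r]$. By continuity, (2.2) holds for all small $\Lambda_k$, and it gives $\tau_k>0$. Since $\langle\Gamma(p_k),p_k-z\rangle\ge0$, every solution $z$ satisfies

$$\|m_{k+1}-z\|^2\le\|m_k-z\|^2-(2/\eta-1)\tau_k^2\|\Gamma(p_k)\|^2. \tag{2.5}$$

The remaining claims of (i) follow.

(ii) An infinite run that does not stall has a cluster point that solves (1.1). By (2.5), the whole sequence converges to it.

(iii) Choose $g>0$ and $M\ge1$ with $g\le\|\Gamma(m_k)\|\le M$ and $\|\Gamma(p_k)\|\le M$. By (2.5), $\tau_k\|\Gamma(p_k)\|\to0$, so $m_{k+1}-m_k\to0$. By (2.2),

$$\tau_k\|\Gamma(p_k)\|\ge\eta\sigma\|m_k-p_k\|^2/M,$$

so $p_k-m_k\to0$.

By uniform continuity on bounded sets, there is $h_0>0$ such that every trial point $p$ with $h=\|m_k-p\|\le h_0$ satisfies $\langle\Gamma(p),m_k-p\rangle\ge gh/2\ge\sigma h^2$. Such a point is accepted. Thus $\Lambda_k<\kappa$ implies $\|m_k-p_k\|>\varsigma h_0$. It follows that $\Lambda_k=\kappa$ for large $k$, and hence $\gamma_k\to0$. The last limit follows from (2.3), because $\Gamma(p_k)-\Gamma(m_k)\to0$. □

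The next lemma shows that a stall requires asymptotically exact cancellation in (1.2). Put $e_k=m_k-m_{k+1}$ and

$$Z_k=\alpha_{k-1}\frac{\langle\Gamma(m_{k+1}),e_{k-1}\rangle}{\langle\Gamma(m_{k+1}),e_k\rangle},\qquad k\ge1,$$

with $Z_k=0$ when this expression is undefined.

**Lemma 2.4.** *Let $(A_1)$–$(A_3)$ hold. In a stalling run, $1+\alpha_k-Z_k\to0$.*

*Proof.* Throughout, $k$ is large, $M$ is as above, and $c_1,c_2$ are positive constants. The projection in (2.3) satisfies

$$\tau_k\langle\Gamma(p_k),m_{k+1}-y\rangle\le\langle e_k,m_{k+1}-y\rangle,\qquad y\in C. \tag{2.6}$$

If $\|e_k\|/\tau_k\to0$ along a subsequence, then (2.6) and $(A_3)$ make a cluster point of that subsequence a zero of $\Gamma$. This is impossible in a stalling run, so $\|e_k\|\ge2c_1\tau_k$.

Taking $y=m_k$ in (2.6) gives $\langle\Gamma(p_k),e_k\rangle\ge2c_1\|e_k\|$. Lemma 2.3(iii) and uniform continuity then give

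$$a_k:=\langle\Gamma(m_{k+1}),e_k\rangle\ge c_1\|e_k\|,\qquad \langle\Gamma(m_{k+1}),e_{k-1}\rangle\ge c_1\|e_{k-1}\|. \tag{2.7}$$

Let $\Delta_k=|1+\alpha_k-Z_k|$. Fix $\delta\in(0,1/2]$ and suppose that $\Delta_k\ge\delta$. By (1.2) and (2.7), $i_{k+1}\ne i_k$ and

$$|\langle\Gamma(m_{k+1}),u_{k+1}\rangle|=\Delta_ka_k,\qquad \|u_{k+1}\|\le\frac{(2+Z_k)a_k}{c_1}\le\frac{(4+\Delta_k)a_k}{c_1}.$$

Keeping only the first term of $\gamma_{k+1}$ in (2.4), we obtain

$$\gamma_{k+1}\ge\frac{\mu\Delta_k^2a_k^2}{M^2\|u_{k+1}\|\,\|v_{k+1}\|}\ge\frac{\mu c_1^2\delta^2}{5M^2}\,\frac{\|e_k\|}{\|v_{k+1}\|}.$$

Since $\|e_{k+1}\|\ge2c_1\tau_{k+1}$ and $\tau_{k+1}/\gamma_{k+1}\to\eta\kappa$, this yields

$$\|e_{k+1}\|\ge c_2\delta^2\|e_k\|/\|v_{k+1}\|.$$

Now $v_k\to0$ by uniform continuity. So, beyond an index depending on $\delta$, the inequality $\Delta_k\ge\delta$ implies $\|e_{k+1}\|\ge\max\{1,2M/c_1\}\|e_k\|$. This gives $Z_{k+1}\le1/2$, and hence $\Delta_{k+1}\ge\delta$.

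Thus one sufficiently late index with $\Delta_k\ge\delta$ makes the positive sequence $\|e_k\|$ nondecreasing from then on. This contradicts $e_k\to0$. □

**Theorem 2.5.** *Let $(A_1)$ and $(A_2)$ hold. Algorithm 1 stops at a zero of $\Gamma$ or converges to a solution of (1.1):*

(a) *from every start, if $\Gamma$ is locally Lipschitz continuous;*

(b) *from every start, if $(A_3)$ holds and $\alpha_k=0$ for infinitely many $k$;*

(c) *almost surely from each fixed start, if $(A_3)$ holds and the $\alpha_k$ are independent with a common law on $[0,1]$ that is not a point mass.*

*Proof.* By Lemma 2.3(ii), it suffices to exclude stalling.

(a) This case is essentially the theorem of [8]. If $L$ is a Lipschitz constant on a ball containing all $m_k$ and $i_k$, then $\gamma_k\ge r/(L+r)^2$ for $k\geq1$. Lemma 2.3(iii) excludes a stall.

(b) If $\alpha_{k-1}=0$, then $1+\alpha_k-Z_k\ge1$. Apply Lemma 2.4.

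(c) The law has two distinct points in its support. Hence there are $\delta,p>0$ such that $\Pr(|\alpha_k-\zeta|\ge\delta)\ge p$ for every real $\zeta$. The variable $Z_k$ depends only on $\alpha_0,\dots,\alpha_{k-1}$. The probability that $|1+\alpha_k-Z_k|<\delta$ at $K$ given consecutive indices is therefore at most $(1-p)^K$. So the limit in Lemma 2.4 has probability zero. □

## 3. Counterexamples

In this section $\omega$ is a weak modulus, and the parameters of Algorithm 1 are fixed. The sequence $\{\alpha_k\}$ is prescribed and satisfies

- $(B_1)$ There are $k_0\ge2$ and $\overline\alpha\in(0,1)$ such that $0<\alpha_k\le\overline\alpha$ for all $k\ge k_0$.

For failure from almost every start we shall also assume

- $(B_2)$ Either $\eta>1$ or $\alpha_k^{1/k}\to1$.

After a translation, the intended solution is $0\in C$. Define

$$\lambda=\eta\kappa,\qquad b=\frac{1-\overline\alpha}{8\kappa\overline\gamma},\qquad q=1-\frac{\lambda b}{r+b},\qquad B=\frac{r+b}{\lambda}=\frac b{1-q}.$$

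Then $(3+\overline\alpha)/4\le q<1$. Put $\nu=(1-\overline\alpha)/2$ if $\eta\le1$, and $\nu=\min\{(1-\overline\alpha)/2,\,1-1/\eta\}$ if $\eta>1$. These choices give

$$2\lambda b<r,\qquad 2q-1\ge\max\{\overline\alpha,\tfrac12\},\qquad \overline\alpha/q\le1-\nu. \tag{3.1}$$

Finally, put $L_0=B/\nu$, $N=\sigma\kappa\overline\gamma\, b^{1/c}$ and $\rho_0=(4N)^{-c}$.

A *profile* is a continuous, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(x)\le bx$. It defines

$$\Gamma_\varphi(m)=\varphi(\|m\|)\frac m{\|m\|},\qquad\Gamma_\varphi(0)=0.$$

This is the gradient of the strictly convex function $m\mapsto\int_0^{\|m\|}\varphi$, and its only zero is $0$.

Write $\varphi[x,x']$ for a chord slope and $\operatorname{sl}(\varphi)$ for the infimum of all chord slopes. Let $[\varphi]$ be the least $\varepsilon\in[0,\infty]$ such that

$$\varphi(x')-\varphi(x)\le L_0(x'-x)+\varepsilon\,\omega(x'-x),\qquad 0\le x<x'.$$

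A profile is *tame* if $\operatorname{sl}(\varphi)>0$, $[\varphi]<\infty$, and $\varphi(x)=bx$ near zero.

For a run on $\Gamma_\varphi$ with $m_0\ne0$, put $x_k=\|m_k\|$, $y_k=\|i_k\|$ and $s_k=x_k-x_{k+1}$. Let $P_k=x_k-\kappa\gamma_k\varphi(x_k)$ be the radial coordinate of the first trial point.

**Lemma 3.1.** *Let $\varphi$ be a profile and let $m_0\ne0$.*

(i) *If $[\varphi]\le1$, then $\Gamma_\varphi$ satisfies (2.1) with $L=L_0+b$. If $\operatorname{sl}(\varphi)>0$, then $\Gamma_\varphi$ is strongly monotone.*

(ii) *The run is infinite. The iterates, all trial points, and $i_1,i_2,\dots$ lie on the ray through $m_0$. Moreover,*

$$0<s_k=\eta\Lambda_k\gamma_k\varphi(x_k)\le x_k/4,\qquad y_{k+1}=x_{k+1}-\alpha_ks_k\ge x_k/2. \tag{3.2}$$

*All trial points of iteration $k$ have norm at least $x_k/2$. For $k\ge2$,*

$$\gamma_k=1/(r+\varphi[y_{k-1},y_k]), \tag{3.3}$$

*with $\varphi[x_{k-1},x_k]$ used instead if $y_k=y_{k-1}$.*

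(iii) *We have $\Lambda_k=\kappa$ whenever $\varphi(P_k)\ge Nx_k^{1/c}\varphi(x_k)$. In particular, this holds if $x_k\le\rho_0$ and $\varphi(P_k)\ge\varphi(x_k)/4$.*

(iv) *Suppose that $y_0\notin(0,\rho)$ and $x_K\ge2\rho$. Then every profile that agrees with $\varphi$ on $[\rho,\infty)$ produces the same $m_0,\dots,m_{K+1}$.*

*Proof.* (i) Let $0<\|\overline m\|\le\|m\|$. Projection onto the ball of radius $\|\overline m\|$ is nonexpansive, and $\varphi(\|\overline m\|)\le b\|\overline m\|$. Therefore

$$\|\Gamma_\varphi(m)-\Gamma_\varphi(\overline m)\|\le\varphi(\|m\|)-\varphi(\|\overline m\|)+b\|m-\overline m\|.$$

This also holds for $\overline m=0$, and it gives (2.1). If $a=\operatorname{sl}(\varphi)$, then $\varphi(x)-ax$ is nonnegative and nondecreasing. Hence $\Gamma_\varphi(m)-am$ is the gradient of a convex function.

(ii) We have $\kappa\gamma_k\varphi(x_k)\le\kappa\overline\gamma bx_k\le x_k/8$. So every trial point lies on the ray, and $\Gamma_\varphi(p_k)$ is a positive multiple of $m_k-p_k$. The point to be projected in (2.3) is then $m_k-\eta(m_k-p_k)$. It lies on the segment $[0,m_k]\subset C$, which proves (3.2). For $k\ge2$, the vectors $u_k$ and $v_k$ are parallel, and both BB quotients equal (3.3).

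(iii) At the first trial point, (2.2) reads

$$\varphi(P_k)\ge\sigma\kappa\gamma_k\varphi(x_k)\min\{1,\varphi(P_k)^{1/c}\}.$$

Now use $\gamma_k\le\overline\gamma$ and $\varphi(P_k)\le bx_k$.

(iv) By (ii), iterations $0,\dots,K$ use no value of $\varphi$ on $(0,\rho)$. □

The starts with $m_0\ne0$ thus split into two Borel sets. On $\mathcal S(\varphi)$ we have $x_k\to0$. On $\mathcal F(\varphi)$ the iterates converge to a nonzero point, so the run stalls.

A run with $x_k\to0$ is *settled at level* $\rho\in(0,\rho_0]$ if

- $\varphi(x)=bx$ on $[0,\rho]$ and $y_0\notin(0,\rho]$;
- every $k$ with $x_k\le\rho$ satisfies $k\ge k_0$, $\gamma_k=1/(r+b)$ and $\Lambda_k=\kappa$.

For such $k$, (3.1) and (3.2) give

$$x_{k+1}=qx_k,\qquad x_{k+2}+\nu s_{k+1}\le y_{k+1}<x_{k+1}. \tag{3.4}$$

If $\varphi$ is tame, Lemma 3.1 shows that every run from $\mathcal S(\varphi)$ is settled at all sufficiently small levels.

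We now make one run stall. Its iterates will decrease to a radius $\xi>0$ along an affine piece of the profile. Its inertial points will increase to $\xi$ much faster, along a tiny cusp that the iterates never reach.

**Lemma 3.2.** *Let $\varphi$ be tame and let $\varepsilon>0$. Consider a run that is settled at level $2x_j$, and suppose that*

$$\eta>1\qquad\text{or}\qquad\alpha_j\ge64N(2x_j)^{1/c}. \tag{3.5}$$

*Then there is a tame profile $\psi$, equal to $\varphi$ on $[x_j,\infty)$, such that the start of this run belongs to $\mathcal F(\psi)$ and*

$$[\psi]\le[\varphi]+\varepsilon,\qquad\operatorname{sl}(\psi)\ge\min\{\operatorname{sl}(\varphi),\alpha_jb/32\}.$$

*Proof.* We keep $x_0,\dots,x_{j+1}$ and $y_0,\dots,y_{j+1}$, and prescribe new later points. Write $s=s_j=\lambda bx_j/(r+b)$.

**Step I: The points.** Define

$$D_{j+1}=\alpha_js/2,\qquad D_{k+1}=\alpha_kD_k/4,\qquad M_k=2\lambda bx_j/D_k\qquad(k\ge j+1).$$

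Since $D_k\le s$, we have $M_k>b$. Choose a strictly decreasing sequence $0<\delta_k\le D_k$, $k\ge j+1$, such that

$$M_k\min\{h,\delta_{k-1}\}\le2^{-k}\varepsilon\,\omega(h)\qquad(h>0,\ k\ge j+2), \tag{3.6}$$

$$E_0:=\sum_{k\ge j+2}M_k\delta_{k-1}<\min\Big\{\frac{\alpha_jbx_j}{16},\ \nu s(r+b)\Big(\frac q{\overline\alpha}-1\Big)\Big\}. \tag{3.7}$$

Such a choice exists. Indeed, $\omega(h)\ge2^kM_kh/\varepsilon$ on some interval $(0,h_k]$, and then any $\delta_{k-1}\le h_k$ satisfies (3.6). Condition (3.7) holds when the $\delta_k$ are small enough.

Put $\xi=y_{j+1}+\delta_{j+1}$ and $d_{j+1}=x_{j+1}-\xi=\alpha_js-\delta_{j+1}$. For $k\ge j+1$, put

$$d_{k+1}=\frac{\alpha_kd_k-\delta_{k+1}}{1+\alpha_k},\qquad x_k=\xi+d_k,\qquad y_k=\xi-\delta_k,\qquad s_k=d_k-d_{k+1}.$$

The recursion says that $d_{k+1}=\alpha_ks_k-\delta_{k+1}$, which is the required relation $y_{k+1}=x_{k+1}-\alpha_ks_k$. By induction, $d_k\ge D_k$ and $d_{k+1}<d_k/2$. Hence $x_k\downarrow\xi$, $y_k\uparrow\xi$, and

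$$D_k/2\le d_k/2\le s_k<d_k<\overline\alpha s_{k-1}\qquad(k\ge j+1). \tag{3.8}$$

**Step II: The values.** Let $H\in[0,b\xi]$ be a candidate for $\psi(\xi)$. Define

$$R_k(H)=\frac{\lambda(H+bd_k)}{s_k},\qquad S_k(H)=\max\{R_k(H)-r,\ b\},\qquad E(H)=\sum_{k\ge j+2}S_k(H)(\delta_{k-1}-\delta_k).$$

Here $R_k$ is the value of $1/\gamma_k$ that produces the step $s_k$. By (3.8), $S_k\le M_k$. So $E$ is continuous and $b\delta_{j+1}\le E\le E_0$.

We intend to set $\psi(y_j)=by_j$ and $\psi(y_{j+1})=H-E(H)\le by_{j+1}$. The chord slope between these two points is

$$T(H)=\frac{by_j-H+E(H)}{y_j-y_{j+1}}\ge b.$$

We must therefore solve

$$R_{j+1}(H)=r+T(H). \tag{3.9}$$

At $H=0$, the left side is at most $2\lambda b<r$. At $H=b\xi$, (3.8), (3.7) and $y_j-y_{j+1}\ge\nu s$ give

$$R_{j+1}=\frac{(r+b)qs}{s_{j+1}}\ge\frac{(r+b)q}{\overline\alpha}>r+b+\frac{E_0}{\nu s}\ge r+T.$$

So (3.9) has a root $H\in(0,b\xi)$, which we fix.

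Since $R_{j+1}\ge r+b$ and $d_{j+1}\le2s_{j+1}$,

$$\lambda H\ge(r+b-2\lambda b)s_{j+1}=(2q-1)(r+b)s_{j+1}. \tag{3.10}$$

For $k\ge j+2$, (3.1), (3.8) and (3.10) yield $R_k\ge\lambda H/(\overline\alpha s_{j+1})\ge r+b$. Consequently,

$$r+S_k=R_k\qquad(k\ge j+2). \tag{3.11}$$

Since $s_{j+1}\ge\alpha_js/4$, (3.10) and (3.7) also give

$$H\ge\alpha_jbx_j/8,\qquad G:=H-E(H)\ge\alpha_jbx_j/16. \tag{3.12}$$

**Step III: The profile.** Define a continuous function $\psi$ as follows.

- On $[0,y_{j+1}]$, let $\psi(x)=\min\{bx,\ \tfrac G2(1+x/y_{j+1})\}$. Then $\psi(y_{j+1})=G$.
- On $[y_{k-1},y_k]$, $k\ge j+2$, let $\psi$ have slope $S_k$. Then $\psi(\xi)=H$.
- On $[\xi,x_{j+1}]$, let $\psi(x)=H+b(x-\xi)$.
- On $[x_{j+1}+\nu s,\infty)$, let $\psi=\varphi$.
- On $[x_{j+1},x_{j+1}+\nu s]$, interpolate linearly. The slope there lies between $b$ and $bx_j/(\nu s)=L_0$.

On $[y_{j+1},x_j]$ all slopes are at least $b$, and $\psi(x_j)=bx_j$. Hence $\psi(x)\le bx$ everywhere. By (3.12), all slopes on $[0,x_j]$ are at least $\alpha_jb/32$. Also, $\psi(x)=bx$ near zero.

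On $[0,x_j]$, slopes larger than $L_0$ can occur only in the intervals $[y_{k-1},y_k]$, $k\ge j+2$. By (3.6), these intervals together contribute at most $\varepsilon\omega(h)$ to an increment over an interval of length $h$. Splitting a general interval at $x_j$ gives $[\psi]\le[\varphi]+\varepsilon$.

**Step IV: The run.** By (3.2) and (3.4), the profile is unchanged at $x_0,\dots,x_j$ and $y_0,\dots,y_j$. It is also unchanged at all trial points of iterations with $x_k>2x_j$.

Suppose that the first trial point is accepted whenever $x_k\le2x_j$. Then the run is unchanged up to $x_{j+1}$. By (3.3), (3.9) and (3.11), induction gives $\gamma_k=1/R_k$ and $\lambda\gamma_k\psi(x_k)=s_k$ for all $k\ge j+1$. The run is therefore the prescribed one, and $x_k\to\xi>0$.

It remains to check acceptance along this sequence.

*Case 1: The second alternative in (3.5) holds.* For $x_k\le2x_j$,

$$\psi(P_k)\ge\frac{\alpha_jb}{32}\cdot\frac{x_k}2\ge\frac{\alpha_j}{64}\psi(x_k)\ge Nx_k^{1/c}\psi(x_k),$$

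and Lemma 3.1(iii) applies.

*Case 2: $\eta>1$.* For $x_k\le 2x_j$, we have $P_k=x_k-s_k/\eta\ge x_{k+1}+\nu s_k$. If $k\le j$, the value at $P_k$ is unchanged, so the point is still accepted. If $k>j$, then $\psi(P_k)\ge H$, while (3.12) and $s\le x_j/4$ give $\psi(x_k)\le H+b\alpha_js\le3H$. Again Lemma 3.1(iii) applies. □

Lemma 3.2 imposes infinitely many exact equations on one run. To catch a set of positive measure, we first make many runs coincide. Put

$$\chi=\frac{1-q}{1+q},\qquad\underline\alpha=\inf_{k\ge k_0}\alpha_k.$$

**Lemma 3.3.** *Let $(B_2)$ hold. Let $\pi$ be a Borel probability measure on $C\times C$, let $\varphi$ be tame, and let $\rho_*,\varepsilon>0$. Then there is a tame profile $\psi$, equal to $\varphi$ on $[\rho_*,\infty)$, such that*

$$\pi\big(\mathcal S(\varphi)\cap\mathcal F(\psi)\big)\ge\frac\chi{20}\pi(\mathcal S(\varphi)),\qquad[\psi]\le[\varphi]+\varepsilon,\qquad\operatorname{sl}(\psi)\ge\min\{\operatorname{sl}(\varphi),\underline\alpha b/32\}.$$

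*Proof.* Write $a=\pi(\mathcal S(\varphi))$. If $a=0$, take $\psi=\varphi$. Assume that $a>0$.

**Step I: A window.** Choose $\rho\le\rho_*/4$ so small that the starts whose runs are settled at level $4\rho$ have measure greater than $a/2$. Each such run has exactly one index $k$ with $x_k\in(q\rho,\rho]$. By (3.4), the five numbers

$$x_{k-1}-\rho,\qquad y_{k-1}-x_k,\qquad x_k-y_k,\qquad x_{k+1}-y_{k+1},\qquad y_{k+1}-x_{k+2} \tag{3.13}$$

are positive. Choose $0<\ell<\rho/2$ so small that all five exceed $3\ell$ on a set $\mathcal S'$ of these starts with $\pi(\mathcal S')\ge a/2$.

**Step II: A random perturbation.** Take a grid of mesh $\ell$ with a uniformly distributed offset. Mark each cell meeting $[q\rho,\rho]$ independently with probability $1/2$.

On a marked cell $[w-\ell,w]$, replace the slope $b$ by $b/2$ on $[w-\ell,w-\chi\ell]$ and by $B$ on the *core* $[w-\chi\ell,w]$. Since $(1-\chi)b/2+\chi B=b$, the endpoint values are unchanged. The resulting profile $\varphi_1$ is tame and differs from $\varphi$ only on $[q\rho-\ell,\rho+\ell]$. It satisfies $[\varphi_1]\le[\varphi]$ and

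$$\max\{bx/2,\ bx-b\ell\}\le\varphi_1(x)\le bx\qquad(0\le x\le4\rho). \tag{3.14}$$

By Lemma 3.1(iii), every iteration for $\varphi_1$ at radius at most $4\rho$ accepts its first trial point.

Call a start in $\mathcal S'$ *caught* if $x_k$ lies in the core of a marked cell and neither $y_{k-1}$ nor $y_k$ lies in a marked cell. These points refer to the run for $\varphi$. By (3.13), the cell of $x_k$ contains neither $y_{k-1}$ nor $y_k$. So each start in $\mathcal S'$ is caught with probability at least $\chi/8$. By Fubini's theorem, we can fix a grid and a marking for which the caught starts have measure at least $\chi a/16$.

**Step III: Caught runs merge.** Take a caught start, and let primes denote its run for $\varphi_1$. By (3.2), (3.4) and (3.13), the profile is unchanged at $x_0,\dots,x_{k-1}$ and $y_0,\dots,y_{k-2}$. It is unchanged at $y_{k-1}$ and $y_k$ because the start is caught. Hence $x_k'=x_k$ and $\gamma_k'=1/(r+b)$. If $w$ is the right endpoint of the cell of $x_k$, then

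$$x'_{k+1}=x_k-\frac{\varphi_1(x_k)}B=x_k-\frac{bw-B(w-x_k)}B=qw.$$

In particular, $0\le x'_{k+1}-x_{k+1}\le\ell$. By (3.13),

$$y_{k+1}\le y'_{k+1}\le y_{k+1}+2\ell<x_{k+1}-\ell\le q\rho-\ell.$$

Thus $y'_{k+1}\ne y_k$, and $\varphi_1(x)=bx$ at both points. It follows that $\gamma'_{k+1}=1/(r+b)$.

Next, (3.14) gives $x'_{k+2}\le x_{k+2}+\ell<y'_{k+1}$. Hence $y'_{k+2}<y'_{k+1}$, and $\gamma'_{k+2}=1/(r+b)$ as well.

Therefore $x'_{k+1},x'_{k+2},x'_{k+3}$ depend only on $w$. By Lemma 3.1(ii), these three radii and the index $k$ determine all later radii. The caught starts thus form countably many classes, indexed by $(k,w)$, and within each class the radii coincide from index $k+1$ on.

**Step IV: The classes stall.** Select finitely many classes of total measure at least $\chi a/20$, and one representative of each. By Lemma 3.1(iv), there is $\rho_1\in(0,\rho)$ such that these classes remain merged under every change of profile on $(0,\rho_1)$.

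Treat the representatives in turn. If the current one already stalls, do nothing. Otherwise its radii eventually decrease geometrically with ratio $q$, so $(B_2)$ implies (3.5) for all large $j$. Apply Lemma 3.2 with $j$ so large that $x_j<\rho_1$ and that the runs of the earlier representatives are unchanged. The latter is possible by Lemma 3.1(iv), since those runs have positive limiting radii.

Divide $\varepsilon$ among these finitely many applications. For the final profile $\psi$, every start in the selected classes stalls. The bounds on $[\psi]$ and $\operatorname{sl}(\psi)$ follow from Step II and Lemma 3.2. □

**Theorem 3.4.** *Let $(B_1)$ and $(B_2)$ hold, and let $\omega$ be a weak modulus. Let $C\subset\mathbb R^n$ be closed and convex, let $z\in C$, and let $\pi$ be a Borel probability measure on $C\times C$ with $\pi\{m_0=z\}=0$.*

(a) *There is a strictly convex function whose gradient $\Gamma$ is $\omega$-continuous and vanishes at $z$, such that for $\pi$-almost every start Algorithm 1 produces an infinite sequence with*

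$$m_k\to m_\infty\ne z,\qquad\inf_k\|\Gamma(m_k)\|=\|\Gamma(m_\infty)\|>0. \tag{3.15}$$

(b) *If $\liminf\alpha_k>0$, the mapping in (a) can be chosen strongly monotone.*

(c) *For every $\delta>0$, there is a strongly monotone, $\omega$-continuous gradient mapping with zero $z$ for which (3.15) holds on a set of starts of measure at least $1-\delta$.*

*Proof.* Translate $z$ to $0$. For a profile $\varphi$ and $\rho>0$, let

$$\mathcal F(\varphi,\rho)=\{\text{starts with }y_0\notin(0,\rho)\text{ and }\lim_k x_k\ge2\rho\}.$$

These sets increase to $\mathcal F(\varphi)$ as $\rho\downarrow0$. By Lemma 3.1(iv), $\mathcal F(\varphi,\rho)\subset\mathcal F(\psi)$ whenever $\psi=\varphi$ on $[\rho,\infty)$.

Begin with $\varphi^{(1)}(x)=bx$. Given a tame profile $\varphi^{(J)}$, put $a_J=\pi(\mathcal S(\varphi^{(J)}))$. Choose $0<\rho_J\le\rho_{J-1}/2$ such that

$$\pi(\mathcal F(\varphi^{(J)},\rho_J))\ge1-a_J-2^{-J}. \tag{3.16}$$

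Obtain $\varphi^{(J+1)}$ from Lemma 3.3 with $\rho_*=\rho_J$ and $\varepsilon=2^{-J}$. The starts counted in (3.16) still stall, and they are disjoint from those supplied by that lemma. Hence

$$a_{J+1}\le(1-\chi/20)a_J+2^{-J},$$

so $a_J\to0$. Every $\varphi^{(J)}$ is tame and satisfies $[\varphi^{(J)}]\le1$. Since the radii and residuals decrease along each run, Lemma 3.1 proves (c).

The profiles converge pointwise to a function $\varphi$ that equals $\varphi^{(J)}$ on $[\rho_J,\infty)$ for every $J$. It is continuous and strictly increasing on $(0,\infty)$, and $0<\varphi(x)\le bx$ there. So $\varphi$ is a profile, and $[\varphi]\le1$. By (3.16), $\pi(\mathcal F(\varphi))=1$, which proves (a).

Finally, $\operatorname{sl}(\varphi)\ge\underline\alpha b/32$. This is positive when $\liminf\alpha_k>0$, which proves (b). □

**Remark 3.5.** Suppose that $C$ has nonempty interior. Let $\pi$ be the average of two probability measures, one equivalent to Lebesgue measure on $C\times C$ and one equivalent to Lebesgue measure on its diagonal. A single mapping then produces failure for Lebesgue almost every pair $(m_{-1},m_0)$, and also for almost every $m_0$ under the initialization $m_{-1}=m_0$.

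**Remark 3.6.** By (3.3), the weight $\theta_k$ affects these runs only at $k=1$. Theorem 3.4 therefore remains true if the weights in (2.4) are replaced by any prescribed sequence in $[0,1]$. This covers the pure long and pure short inertial directions of [7] when they are used in Algorithm 1.

## 4. Application to the choice of the inertial parameters

The results of Sections 2 and 3 give an exact criterion. Assumption $(B_2)$ is not needed for it.

**Theorem 4.1.** *Fix the parameters of Algorithm 1, with a prescribed sequence $\alpha_k\in[0,1]$ satisfying $\limsup\alpha_k<1$. Let $\omega$ be a weak modulus. The following statements are equivalent.*

(i) *$\alpha_k=0$ for infinitely many $k$.*

(ii) *No run stalls on any problem that satisfies $(A_1)$–$(A_3)$.*

(iii) *No run stalls when $C=\mathbb R$ and $\Gamma:\mathbb R\to\mathbb R$ is strongly monotone and $\omega$-continuous.*

*Proof.* Theorem 2.5(b) shows that (i) implies (ii), and (iii) is a special case of (ii).

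Suppose that (i) fails, so that $(B_1)$ holds. Take $\varphi(x)=bx$ and $m_{-1}=m_0=x_0\in(0,\rho_0]$. Then $\Lambda_k=\kappa$ for all $k$, and $\gamma_k=1/(r+b)$ for $k\ge1$. Hence

$$x_k=(1-\lambda b)q^{k-1}x_0\qquad(k\ge1).$$

Fix $j$ with $2x_j<x_{k_0}$; this choice does not depend on $x_0$. The run is settled at level $2x_j$, and (3.5) holds when $x_0$ is small enough. Lemma 3.2 with $\varepsilon=1$, together with Lemma 3.1(i), gives a mapping that violates (iii). □

**Remark 4.2.** The experiments in [8] use $\eta=1.79$ and $\alpha_k=1/(k+1)^2$. These values satisfy $(B_1)$ and both alternatives in $(B_2)$, so Theorem 3.4 applies to them. Theorem 4.1 shows that faster decay of positive $\alpha_k$ does not remove the possibility of stalling. On the other hand, setting $\alpha_k=0$ whenever $k$ is a power of two gives convergence from every start on all the examples of Section 3.

## 5. Conclusions

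For prescribed positive inertial parameters with upper limit below one, the convergence theorem of [8] holds for locally Lipschitz mappings but for no weaker modulus of continuity, even on strongly monotone scalar equations. Under $(B_2)$, and in particular for the published parameters, a strictly monotone example fails from almost every start.

The examples are built for given parameters and rely on exact arithmetic, so they limit what can be proved about the method and do not predict typical numerical behaviour. Under $(A_3)$, a stall requires cancellation between successive inertial points. Switching the inertia off infinitely often, or sampling it independently from a nondegenerate law, prevents this at no extra cost in function evaluations. We do not know whether Theorem 3.4(a) can always be obtained with a strongly monotone mapping when $\alpha_k\to0$.
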